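# Dimensionality Reduction and Eigenvalue Decay for Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for kernel regression depend on the eigenvalue decay of the kernel integral operator, and one reduces the dimension of the inputs in the hope of improving this decay. We ask whether it can get worse instead. For every radial kernel and every input distribution on $\mathbb R^D$, we show that a decay of order $n^{-1/\alpha}$ is inherited by every Lipschitz image in $\mathbb R^d$ if $d\le D-2$. The constant depends neither on $D$, nor on the kernel, nor on the distribution. For $d=D-1$ the statement is false, even for principal component analysis (PCA), and the exact worst-case loss is $(\log n)^{1/\alpha-1}$. The extremal distribution comes from a Besicovitch construction. For scale mixtures of Gaussians, which include the Matérn kernels, we also show that a linear contraction of the data can increase the information gain, but never by more than a factor of two.

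## 1. Introduction

A common approach to regression with high-dimensional inputs $X\in\mathbb R^D$ is to apply a map $F\colon\mathbb R^D\to\mathbb R^d$, such as a PCA projection, and to run kernel regression on $F(X)$. A radial kernel $K(x,y)=\phi(|x-y|)$ can be used before and after the reduction, so the two problems can be compared. In both, the variance of the estimator is governed by the eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ of the kernel integral operator. The usual assumption is $\sigma_n\lesssim n^{-1/\alpha}$, where smaller $\alpha$ gives faster learning (Caponnetto and De Vito, 2007; Steinwart et al., 2009).

Eckstein, Iske and Trabs (2023) analyze this two-step procedure. They show that an isometric change of coordinates leaves $\alpha$ unchanged, and that removing independent additive noise cannot increase $\alpha$ when signal and noise have power-law spectra. In general, however, the discarded part of $X$ depends on the retained part. Their semi-supervised rate therefore takes the eigenvalue decay of the reduced data as a hypothesis.

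This paper studies the question behind that hypothesis: *can dimensionality reduction make the inputs more complex for the kernel?* Although a projection shortens all distances, this gives no order between the two kernel operators. For translation invariant kernels that are not radial, a projection can turn superpolynomial decay into nearly the slowest possible decay (Example 1). For radial kernels we obtain the following answer.

- If at least two dimensions are removed, every Lipschitz map preserves the bound $\sigma_n\lesssim n^{-1/\alpha}$. No smoothness, density or moment assumption is needed. If one dimension is removed, the loss is at most $(\log n)^{1/\alpha-1}$ (Theorem 3).
- This loss occurs for PCA, with bounded inputs whose principal components are uniformly distributed on a cube (Theorem 6).
- If the kernel is positive definite in every dimension, a linear contraction at most doubles the information gain, for every distribution and every regularization parameter (Theorem 4). The factor cannot be replaced by one (Example 2).

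For the Gaussian kernel and linear contractions, monotonicity follows from the majorization theorem for Schur products of Bapat and Sunder (1985). That argument requires the kernel to factorize over orthogonal subspaces, which other radial kernels do not. For Sobolev spaces, eigenvalue bounds for singular measures go back to the adaptive partitions of Birman and Solomyak (1967); see Rozenblum and Tashchiyan (2021) and Kesseböhmer and Niemann (2022). The latter bound the decay exponent through the $L^q$-spectrum of a compactly supported measure, which suggests our first result for Sobolev kernels up to a factor $n^{\varepsilon}$. Our upper estimate adapts these partitions to kernels with an arbitrary, possibly singular, spectral measure. Takhanov (2026) and Janz et al. (2026) study the worst case over distributions or designs on a given set, whereas we compare an individual distribution with its image. Further sources of ideas are credited where they are used.

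Section 2 introduces the setting and two packing estimates. Section 3 contains the results on dimensionality reduction, and Section 4 gives examples. All proofs are in Section 5.

We write $|\cdot|$ for the Euclidean norm, $F_\#\mu$ for the image of a measure $\mu$ under $F$, and $v\otimes v$ for the operator $f\mapsto\langle f,v\rangle v$. Hilbert spaces are complex. Constants $c,C>0$ may change from line to line.

## 2. Radial Kernels: Eigenvalues and Packings

### 2.1 Setting

Let $\Phi_D$ be the set of continuous functions $\phi\colon[0,\infty)\to\mathbb R$ with $\phi(0)=1$ such that $\phi(|x-y|)$ is positive semidefinite on $\mathbb R^D$. These sets decrease in $D$, and we put $\Phi_\infty=\bigcap_D\Phi_D$. By Schoenberg (1938), $\phi\in\Phi_D$ if and only if
$$\phi(|x|)=\mathbb E\,e^{i\xi\cdot x},\qquad \xi=S\Theta, \tag{1}$$
where $\Theta$ is uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$ and $S\ge0$ is independent of $\Theta$. Further, $\phi\in\Phi_\infty$ if and only if
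$$\phi(r)=\int e^{-tr^2}\,\nu(dt) \tag{2}$$
for a probability measure $\nu$ on $[0,\infty)$. Gaussian, Matérn and rational quadratic kernels belong to $\Phi_\infty$. Compactly supported kernels do not.

Fix $\phi\in\Phi_D$. For $d\le D$ we regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. For a finite Borel measure $\mu$, let
$$L_\mu f(x)=\int\phi(|x-y|)f(y)\,\mu(dy),\qquad f\in L^2(\mu).$$
This operator is positive, and its trace is the mass of $\mu$. We denote its eigenvalues by $\sigma_1(\mu)\ge\sigma_2(\mu)\ge\dots$, padded with zeros if necessary. For $\lambda>0$, the *effective dimension* and the *information gain* are
$$\mathcal N_\mu(\lambda)=\sum_n\frac{\sigma_n(\mu)}{\sigma_n(\mu)+\lambda},\qquad \gamma_\mu(\lambda)=\sum_n\log\Big(1+\frac{\sigma_n(\mu)}{\lambda}\Big).$$

**Assumption 1.** There are $\alpha\in(0,1)$ and $B>0$ such that $\sigma_n(\mu)\le Bn^{-1/\alpha}$ for all $n\ge1$.

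Since $\int_0^\infty\log(1+x^{-1/\alpha})\,dx=\pi/\sin(\pi\alpha)\le1/(\alpha(1-\alpha))$, this assumption implies
$$\mathcal N_\mu(\lambda)\le\gamma_\mu(\lambda)\le\frac{(B/\lambda)^\alpha}{\alpha(1-\alpha)}\qquad\text{for all }\lambda>0. \tag{3}$$

### 2.2 Packing Estimates

We compare $\mu$ and $\tilde\mu=F_\#\mu$ through a geometric quantity on the reduced space. In this subsection, $1\le d<D$, the finite measure $\mu$ has bounded support, and $F\colon\mathbb R^D\to\mathbb R^d$ is $\ell$-Lipschitz with $\ell\ge1$.

Choose a half-open cube $Q_0\subset\mathbb R^d$ of side $r_0$ that carries $\tilde\mu$. Its dyadic subcubes of level $j$ have side $r_j=2^{-j}r_0$. With $S$ from (1), let $\mathcal A_0$ be the sure event and $\mathcal A_j=\{S\ge1/r_j\}$ for $j\ge1$. For a cube $Q$ of level $j$, set
$$W(Q)=\mathbb P(\mathcal A_j),\qquad a(Q)=W(Q)\,\tilde\mu(Q).$$
Thus $a(Q)$ is the mass of $Q$ times the spectral mass of the frequencies that resolve it. Finally, let
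$$h_n=\begin{cases}1,&d\le D-2,\\ \log(en),&d=D-1.\end{cases}$$

The first lemma shows that many heavy cubes in the reduced space force a large information gain in the original space.

**Lemma 1.** *There is $C_0\ge1$, depending only on $d$ and $\ell$, with the following property. If $Q_1,\dots,Q_N$ are disjoint dyadic cubes with $a(Q_i)\ge\lambda>0$, then*
$$N\le3H\,\gamma_\mu(H\lambda),\qquad H=C_0h_N.$$

The second lemma shows that few heavy cubes imply fast eigenvalue decay in the reduced space.

**Lemma 2.** *Let $b_n=n^{-1/\alpha}(\log en)^\kappa$ with $\alpha\in(0,1)$ and $\kappa\ge0$. Suppose that $\min_i a(Q_i)\le B'b_N$ for every $N$ and all disjoint dyadic cubes $Q_1,\dots,Q_N$. Then $\sigma_n(\tilde\mu)\le CB'b_n$ for all $n$, where $C$ depends only on $d,\alpha,\kappa$.*

## 3. Dimensionality Reduction

From now on, $\mu$ is an arbitrary probability measure on $\mathbb R^D$.

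### 3.1 General Lipschitz Maps

**Theorem 3.** *Let $1\le d<D$ and $\phi\in\Phi_D$, and let $\mu$ satisfy Assumption 1. For every $\ell$-Lipschitz map $F\colon\mathbb R^D\to\mathbb R^d$ and all $n\ge1$,*
$$\sigma_n(F_\#\mu)\le CB\,n^{-1/\alpha}\cdot\begin{cases}1,&d\le D-2,\\ (\log en)^{1/\alpha-1},&d=D-1,\end{cases}$$
*where $C$ depends only on $d,\alpha,\ell$. If $\phi\in\Phi_{D+1}$, the logarithm can be omitted for $d=D-1$ as well.*

The threshold comes from the Fourier transform of a sphere in $\mathbb R^D$, whose square decays like $|x|^{-(D-1)}$. Over a separated subset of $\mathbb R^d$, this function is summable if $d\le D-2$, while the sum can diverge logarithmically if $d=D-1$.

### 3.2 Linear Maps

For linear maps and kernels in $\Phi_\infty$, the dependence on $d$ disappears, and no assumption on the type of decay is needed.

**Theorem 4.** *Let $\phi\in\Phi_\infty$, let $d,D$ be arbitrary, and let $A\colon\mathbb R^D\to\mathbb R^d$ be linear with $\|A\|_{\rm op}\le1$. For all $\lambda,\varepsilon>0$,*
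$$\gamma_{A_\#\mu}(\lambda)\le(1+\varepsilon)\,\gamma_\mu(\varepsilon\lambda).$$
*In particular, $\gamma_{A_\#\mu}\le2\gamma_\mu$. Under Assumption 1,*
$$\sigma_n(A_\#\mu)\le B\Big(\frac{2e}{(1-\alpha)\,n}\Big)^{1/\alpha}.$$

Applied to an empirical measure, the theorem compares the kernel matrices $\mathbf K$ of $x_1,\dots,x_n$ and $\mathbf K_A$ of $Ax_1,\dots,Ax_n$:
$$\log\det(I+s\mathbf K_A)\le2\log\det(I+s\mathbf K)\qquad\text{for all }s>0.$$
This log-determinant governs regret bounds in Gaussian process optimization (Srinivas et al., 2010). For a Matérn kernel, dropping variables or increasing any of the lengthscales thus at most doubles it, on every design and in every dimension.

The proof adapts the telescoping argument for the noncommutative dual Doob inequality with exponent below one (Junge and Xu, 2003, Theorem 7.1; Sukochev and Zhou, 2025). We combine it with a Brownian coupling of the scales in (2), in the spirit of Rota (1962). By Example 2, the best constant in $\gamma_{A_\#\mu}\le C\gamma_\mu$ lies in $(1,2]$. We do not determine its value.

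### 3.3 Principal Component Analysis

Theorem 3 and (3) immediately give the following.

**Corollary 5.** *Let $d<D$ and $\phi\in\Phi_D\cap\Phi_{d+2}$, and let $\mu$ satisfy Assumption 1. For every orthogonal projection $P$ of rank $d$,*
$$\sigma_n(P_\#\mu)\le CBn^{-1/\alpha},\qquad \mathcal N_{P_\#\mu}(\lambda)\le C(B/\lambda)^\alpha,$$
*where $C$ depends only on $d$ and $\alpha$.*

The bounds are uniform in $P$. They therefore hold for an estimated PCA map, without an eigengap or a condition on the sample size. In the semi-supervised theorem of Eckstein et al. (2023, Section 3.3), the eigenvalue hypothesis on the reduced inputs consequently follows from the same hypothesis on the original inputs whenever $d\le D-2$. Their hypothesis on the approximation error involves the outputs and remains a separate requirement.

The next result shows that the exceptional case in Theorem 3 is real and that the logarithmic factor is exact.

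**Theorem 6.** *Let $d\ge1$, $D=d+1$ and $\alpha\in(0,1)$. There are $\phi\in\Phi_D$ and a centered, compactly supported probability measure $\mu$ on $\mathbb R^D$ with the following properties.*

1. *The covariance matrix of $\mu$ has a gap after its $d$-th eigenvalue. For the PCA projection $P$ of rank $d$, the measure $P_\#\mu$ is uniform on $[-\frac12,\frac12]^d$.*
2. *For all $n\ge1$,*
$$\sigma_n(\mu)\le Cn^{-1/\alpha},\qquad \sigma_n(P_\#\mu)\ge c\,n^{-1/\alpha}(\log en)^{1/\alpha-1}.$$

*If $\alpha<d/(d+2)$, the kernel also satisfies the growth condition $\phi(0)-\phi(r)\le Cr^2$ of Eckstein et al. (2023).*

The construction is guided by a principle from antenna theory: the number of degrees of freedom of waves of a fixed high frequency on a set is proportional to the average shadow of the set (Gustafsson, 2024). We prove the upper bound of this kind that we need. We apply it to a set whose shadows are small on average, but whose shadow on the principal subspace is a full cube. The set is a variant of the digit constructions of Besicovitch sets by Sawyer (1987) and Keich (1999).

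## 4. Examples

**Example 1 (Radiality is needed).** Let $\psi$ be a Matérn profile of order $s>0$, and consider the translation invariant kernel
$$K(x,y)=e^{-|x-y|^2}\,\psi\big(|(x_1-x_2)-(y_1-y_2)|\big).$$
Let $\mu$ be uniform on $\{(u,u,0,\dots,0):u\in[0,1]\}$. On this segment $K$ is Gaussian, so the eigenvalues decay faster than any power. After projection onto the first axis, the kernel is $e^{-(u-v)^2}\psi(|u-v|)$. Its spectral density is comparable to $(1+|\xi|)^{-1-2s}$, so its reproducing kernel Hilbert space on $[0,1]$ is the Sobolev space of order $s+1/2$. The eigenvalues are then of order $n^{-1-2s}$, where $s$ can be arbitrarily small.

**Example 2 (The information gain can increase).** Let $\phi(r)=(1+e^{-r^2})/2\in\Phi_\infty$, and consider the four points
$$(0,0,0),\qquad(-\tfrac14,\pm\tfrac12,0),\qquad(R,0,z).$$
Let $G$ be their kernel matrix for $e^{-r^2}$. Denote its leading $3\times3$ block by $G_3$ and the first three entries of its last column by $g$. The first entry of $w=G_3^{-1}\mathbf 1$ is
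$$w_1=\frac{1+e^{-1}-2e^{-5/16}}{1+e^{-1}-2e^{-5/8}}<0.$$
As $R\to\infty$, we have $g=e^{-R^2-z^2}(1,o(1),o(1))^\top$. The identity $\det(\mathbf 1\mathbf 1^\top+G)=(1+\mathbf 1^\top G^{-1}\mathbf 1)\det G$ and the Schur complement formula give
$$\frac{\det(\mathbf 1\mathbf 1^\top+G)}{\det G_3}=2+\mathbf 1^\top w-2g^\top w+O(|g|^2).$$
For large $R$, this is strictly larger at $z=0$ than at $z=1$. Let $\mu$ be uniform on the four points with $z=1$, and let $P$ delete the last coordinate. As $\lambda\to0$, the difference $\gamma_{P_\#\mu}(\lambda)-\gamma_\mu(\lambda)$ tends to the logarithm of the ratio of the two determinants, which is positive.

**Example 3 (Nonlinear maps need a constant depending on $d$).** Let $\phi(r)=e^{-r^2}$ and let $\mu$ be uniform on $[0,2\pi]\times\{0\}\subset\mathbb R^D$. Assumption 1 holds for every $\alpha$, with $B$ independent of $D$. For $d=2m$, the map $F(x)=m^{-3/2}(\cos kx_1,\sin kx_1)_{k\le m}$ is $1$-Lipschitz, and
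$$\phi(|F(x)-F(y)|)=e^{-2/m^2}\exp\Big(2m^{-3}\sum_{k\le m}\cos k(x_1-y_1)\Big).$$
Every term of the exponential series is positive semidefinite. The linear term gives $\sigma_d(F_\#\mu)\ge e^{-2}m^{-3}$. Hence, for $\alpha<1/3$, the constant in Theorem 3 must grow with $d$.

## 5. Proofs

We use the following standard facts. Let $\Lambda$ be the law of $\xi$ in (1), and write $e_\xi(x)=e^x(\xi)=e^{i\xi\cdot x}$. The operators
$$L_\mu=\mathbb E[e_\xi\otimes e_\xi]\ \text{ on }L^2(\mu),\qquad T_\mu=\int e^x\otimes e^x\,\mu(dx)\ \text{ on }L^2(\Lambda)$$
have the same nonzero eigenvalues. By Ky Fan's principle, every subspace $V\subset L^2(\mu)$ of dimension at most $N$ satisfies
$$\sum_{n>N}\sigma_n(\mu)\le\mathbb E\,\operatorname{dist}(e_\xi,V)^2. \tag{4}$$
On positive trace class operators, $\Psi(M)=\log\det(I+M)$ is increasing, concave and continuous in trace norm. Concavity gives
$$\Psi(M')\le\Psi(M)+\operatorname{Tr}\big[(I+M)^{-1}(M'-M)\big]. \tag{5}$$
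For positive operators and $0<p<1$, we have (McCarthy, 1967)
$$\operatorname{Tr}\Big(\sum_iM_i\Big)^p\le\sum_i\operatorname{Tr}M_i^p. \tag{6}$$
Finally, a standard Gaussian vector $G$ in $\mathbb R^D$ has the law of $\rho\Theta$, where $\rho>0$ is independent of $\Theta$ and $\mathbb E\rho^2=1$. Jensen's inequality gives $\mathbb E\rho^s\ge1$ for $s\le0$ and for $s\ge2$. For these $s$ and every nonzero linear map $M$,
$$\mathbb E|M\Theta|^s\le\mathbb E|MG|^s. \tag{7}$$

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** Let $q=\min\{D,d+2\}$ and $\Omega(r)=\mathbb E\,e^{ir\Theta_1}$. The vector $\Theta'$ of the first $q$ coordinates of $\Theta$ is rotation invariant. The Fourier transform of the uniform distribution on the unit sphere of $\mathbb R^q$ is bounded in modulus by $C_q|x|^{-(q-1)/2}$ (Stein, 1993, Chapter VIII). Conditioning on $|\Theta'|$ gives
$$|\Omega(r)|\le C_q\,r^{-(q-1)/2}\,\mathbb E|\Theta'|^{-(q-1)/2}.$$
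By (7), the expectation is at most a finite constant depending only on $q$. Since $|\Omega|\le1$, we obtain
$$\Omega(r)^2\le C_d(1+r)^{-(q-1)}. \tag{8}$$

Order the cubes by non-increasing side length, so that $W(Q_1)\ge\dots\ge W(Q_N)>0$. Let $j_i$ be the level of $Q_i$. For arbitrary points $x_i\in F^{-1}(Q_i)$, define in $L^2(\Lambda)$
$$v_i=W(Q_i)^{-1/2}e^{x_i},\qquad g_i=\mathbf 1_{\mathcal A_{j_i}}v_i.$$
Then $\|g_i\|=1$ and $\langle v_i,g_i\rangle=1$.

Fix $i\ge2$, and let $r$ be the side of $Q_i$. Disjointness implies $j_i\ge1$. For $k<i$,
$$\langle v_k,g_i\rangle=\frac{\mathbb E\big[\mathbf 1_{\{S\ge1/r\}}\,\Omega(S|x_i-x_k|)\big]}{\sqrt{W(Q_i)W(Q_k)}}.$$
By (8), the ordering of the cubes and the Lipschitz property,
$$|\langle v_k,g_i\rangle|^2\le C_d\,\ell^{q-1}\big(1+|F(x_i)-F(x_k)|/r\big)^{-(q-1)}.$$
The points $F(x_k)$, $k<i$, lie in distinct dyadic cubes of side $r$. At most $(2t+2)^d$ of them are therefore within distance $tr$ of $F(x_i)$. If the $m$-th nearest has distance $tr$, then $1+t\ge m^{1/d}/2$. Hence
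$$\sum_{k<i}|\langle v_k,g_i\rangle|^2\le C_d(2\ell)^{q-1}\sum_{m\le N}m^{-(q-1)/d}\le C_0h_N=H, \tag{9}$$
because $q-1=d+1$ if $d\le D-2$, and $q-1=d$ otherwise.

Put $M_i=I+H^{-1}\sum_{k<i}v_k\otimes v_k$. By (9), $\langle M_ig_i,g_i\rangle\le2$ for all $i\le N$. The Cauchy–Schwarz inequality gives
$$1=|\langle v_i,g_i\rangle|^2\le\langle M_i^{-1}v_i,v_i\rangle\,\langle M_ig_i,g_i\rangle,$$
so that
$$\frac{\det M_{i+1}}{\det M_i}=1+\frac{\langle M_i^{-1}v_i,v_i\rangle}{H}\ge1+\frac1{2H}.$$
As $H\ge1$, it follows that $\Psi(H^{-1}\sum_iv_i\otimes v_i)\ge N/(3H)$ for every choice of the points.

Now draw each $x_i$ from $\mu$ conditioned on $F^{-1}(Q_i)$. These sets are disjoint, so
$$T_\mu\ge\sum_ia(Q_i)\,\mathbb E[v_i\otimes v_i]\ge\lambda\,\mathbb E\sum_iv_i\otimes v_i.$$
Monotonicity and concavity of $\Psi$ yield $\gamma_\mu(H\lambda)\ge N/(3H)$. ∎

**Proof of Lemma 2.** Fix $n$ and put $\lambda=B'b_n$. We construct a space of dimension $O(n)$ for which the right-hand side of (4), applied to $\tilde\mu$, is $O(n\lambda)$.

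*Step 1: Counting.* In a disjoint family of cubes, the $N$-th largest value of $a$ is at most $B'b_N$. With $p=(1+\alpha)/2$, we have $b_N\le b_n(n/N)^{1/\alpha}$ for $N\le n$, and $b_N\le Cb_n(n/N)^{1/p}$ for $N\ge n$. Every disjoint family therefore satisfies
$$\#\{Q:a(Q)>2^m\lambda\}\le C2^{-m\alpha}n\quad(m\ge0),\qquad\sum_{Q:\,a(Q)\le\lambda}a(Q)\le Cn\lambda. \tag{10}$$

*Step 2: Chains.* Give a cube the class $m(Q)=0$ if $a(Q)\le\lambda$, and the class $m(Q)=m\ge1$ if $2^{m-1}\lambda<a(Q)\le2^m\lambda$. The values of $a$ on the children of $Q$ sum to at most $a(Q)$. Hence the class does not increase from parent to child, and a cube of positive class has at most one child of the same class.

Call a cube a *top* if it equals $Q_0$ or has smaller class than its parent. The cubes of class $m\ge1$ form chains, each starting at a top. Each chain is finite because $\mathbb P(\mathcal A_j)\to0$, and we call its last cube its *bottom*. Distinct tops of equal class are disjoint. By (10), there are at most $C2^{-m\alpha}n$ chains of class $m\ge1$, and
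$$\sum_{T\text{ top of class }m}a(T)\le C2^mn\lambda\qquad(m\ge0). \tag{11}$$
Let $V\subset L^2(\tilde\mu)$ be spanned by the polynomials of degree less than $m$, restricted to the top or to the bottom of a chain of class $m$, for all $m\ge1$. Then
$$\dim V\le Cn\sum_{m\ge1}m^d2^{-m\alpha}\le C_1n$$
for an integer $C_1$ depending only on $d,\alpha,\kappa$.

*Step 3: Local approximation.* The events $\mathcal B_j=\mathcal A_j\setminus\mathcal A_{j+1}$, $j\ge0$, partition the probability space. Let $w_j=\mathbb P(\mathcal B_j)$, so that $W(Q)=\sum_{j\ge i}w_j$ for a cube $Q$ of level $i$. On $\mathcal B_j$ we have $S<2/r_j$.

Let $R$ be a cube of level at least $j$, with class $m$ and center $u_R$. Let $p_{R,\xi}$ be the Taylor polynomial of $e_\xi$ at $u_R$ of degree less than $m$, with $p_{R,\xi}=0$ if $m=0$. For $u\in R$, the error is at most $|\xi\cdot(u-u_R)|^m/m!$, and $S|u-u_R|\le\sqrt d$ on $\mathcal B_j$. By (7) and $\mathbb EG_1^{2m}\le2^mm!$,
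$$\mathbb E\big[\mathbf 1_{\mathcal B_j}\|\mathbf 1_R(e_\xi-p_{R,\xi})\|^2_{L^2(\tilde\mu)}\big]\le w_j\,\varepsilon_m\,\tilde\mu(R),\qquad\varepsilon_m=\frac{(2d)^m}{m!}. \tag{12}$$

*Step 4: Summation.* On $\mathcal B_j$ we use the following partition of $Q_0$. Keep each cube of level $j$ and class zero. Every other cube of level $j$ belongs to a chain. Subdivide it along this chain until the bottom is reached. The resulting pieces are the bottom and some *side cubes*, which are siblings of chain members and have their parent in the chain.

Side cubes are tops. Hence the sum of $\mathbf 1_Rp_{R,\xi}$ over all pieces $R$ belongs to $V$. We sum (12) over all $j$ and all pieces, distinguishing three kinds.

- The kept cubes inside a top $T$ of class zero contribute $W(T)\tilde\mu(T)=\varepsilon_0a(T)$ in total.
- The bottom of a chain with top $T$ contributes at most $\varepsilon_{m(T)}W(T)\tilde\mu(T)=\varepsilon_{m(T)}a(T)$.
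- A side cube $R$ of a chain with top $T$ contributes at most $\varepsilon_{m(R)}W(T)\tilde\mu(R)$. Its sibling $Q$ in the chain satisfies $W(R)\tilde\mu(T)\ge a(Q)>a(T)/2$, so $W(T)\le2W(R)$. The contribution is thus at most $2\varepsilon_{m(R)}a(R)$.

A cube can be a side cube only for the chain of its parent. By (11),
$$\mathbb E\operatorname{dist}(e_\xi,V)^2\le3\sum_{T\text{ top}}\varepsilon_{m(T)}a(T)\le Cn\lambda\sum_{m\ge0}2^m\varepsilon_m=Ce^{4d}n\lambda.$$
Now (4) gives $\sigma_{(C_1+1)n}(\tilde\mu)\le CB'b_n$. Together with $\sigma_1(\tilde\mu)\le\tilde\mu(Q_0)=a(Q_0)\le B'$ and the monotonicity of the eigenvalues, this proves the claim for all indices. ∎

### 5.2 Proofs for Section 3

**Proof of Theorem 3.** We may assume $\ell\ge1$. Suppose first that $\mu$ has bounded support. For disjoint cubes $Q_1,\dots,Q_N$ with $\lambda=\min_ia(Q_i)>0$, Lemma 1 and (3) give $N\le Ch_N^{1-\alpha}(B/\lambda)^\alpha$. Equivalently,
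$$\lambda\le CB\,N^{-1/\alpha}h_N^{1/\alpha-1}.$$
Lemma 2, with $\kappa=0$ or $\kappa=1/\alpha-1$, gives the assertion.

In general, let $\mu_R$ be the restriction of $\mu$ to the ball of radius $R$. Since $T_{\mu_R}\le T_\mu$, it satisfies Assumption 1 with the same constants. The bound therefore holds for $F_\#\mu_R$, uniformly in $R$. It passes to the limit because $T_{F_\#\mu_R}\to T_{F_\#\mu}$ in trace norm.

If $\phi\in\Phi_{D+1}$, regard $\mu$ as a measure on $\mathbb R^{D+1}$ and let $F$ ignore the last coordinate. The first case then applies. ∎

**Proof of Theorem 4.** Suppose first that the measure in (2) is $\nu=\sum_{k=1}^m\nu_k\delta_{t_k}$ with $t_1<\dots<t_m$. Let $A_\perp=(I-A^\top A)^{1/2}$, so that $|x|^2=|Ax|^2+|A_\perp x|^2$. For $s\in\{0,\frac12,1\}$, let $G_k^{(s)}$ be the positive operator on $L^2(\mu)$ with kernel
$$\nu_k\exp\big(-t_k|A(x-y)|^2-s\,t_k|A_\perp(x-y)|^2\big).$$
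Then $\sum_kG_k^{(1)}=L_\mu$, while $G^{(0)}=\sum_kG_k^{(0)}$ has the same nonzero eigenvalues as $L_{A_\#\mu}$.

Let $Z$ be a standard Brownian motion in $\mathbb R^D$, and let $U_k$ be the unitary operator of multiplication by $\exp(iZ_{t_k}\cdot A_\perp x)$. Since $\mathbb Ee^{\pm iZ_t\cdot z}=e^{-t|z|^2/2}$,
$$\mathbb E\big[U_k^*G_k^{(0)}U_k\big]=G_k^{(1/2)},\qquad\mathbb E\big[U_kG_k^{(1/2)}U_k^*\big]=G_k^{(1)}. \tag{13}$$
Define $M_{m+1}=0$ and
$$M_k=\frac1{\varepsilon\lambda}\sum_{j\ge k}U_jG_j^{(1/2)}U_j^*,\qquad R_k=(I+M_k)^{-1}.$$
The operator $U_k^*R_kU_k$ depends only on the increments $Z_{t_j}-Z_{t_k}$ with $j\ge k$, so it is independent of $U_k$. Using (13) and then (5), we find
$$\begin{aligned}
\mathbb E\operatorname{Tr}\big[R_kG_k^{(0)}\big]&=\mathbb E\operatorname{Tr}\big[(U_k^*R_kU_k)(U_k^*G_k^{(0)}U_k)\big]\\
&=\mathbb E\operatorname{Tr}\big[U_k^*R_kU_k\,G_k^{(1/2)}\big]\\
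&=\varepsilon\lambda\,\mathbb E\operatorname{Tr}\big[R_k(M_k-M_{k+1})\big]\\
&\le\varepsilon\lambda\,\mathbb E\big[\Psi(M_k)-\Psi(M_{k+1})\big].
\end{aligned}$$
Since $R_1\le R_k$, summation over $k$ gives $\mathbb E\operatorname{Tr}[R_1G^{(0)}]\le\varepsilon\lambda\,\mathbb E\Psi(M_1)$. By (5) and $\operatorname{Tr}[R_1M_1]\ge0$,
$$\gamma_{A_\#\mu}(\lambda)=\Psi(G^{(0)}/\lambda)\le\mathbb E\Psi(M_1)+\lambda^{-1}\mathbb E\operatorname{Tr}[R_1G^{(0)}]\le(1+\varepsilon)\,\mathbb E\Psi(M_1).$$
Concavity and (13) give $\mathbb E\Psi(M_1)\le\Psi(\mathbb EM_1)=\gamma_\mu(\varepsilon\lambda)$.

For general $\nu$, note that the operator with kernel $e^{-t|A(x-y)|^2}$ equals $\mathbb E[e_\eta\otimes e_\eta]$, where $\eta=\sqrt{2t}\,A^\top G$ and $G$ is standard Gaussian in $\mathbb R^d$. It has trace one and, by dominated convergence, is continuous in $t$ in trace norm. The same holds with $I$ in place of $A$. Discretizing $t$ therefore approximates both $G^{(0)}$ and $L_\mu$ in trace norm, and the inequality passes to the limit.

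For the last claim, let $\sigma=\sigma_n(A_\#\mu)>0$ and take $\lambda=e^{-1/\alpha}\sigma$. By (3),
$$\frac n\alpha\le\gamma_{A_\#\mu}(\lambda)\le2\gamma_\mu(\lambda)\le\frac{2e\,(B/\sigma)^\alpha}{\alpha(1-\alpha)}.$$
Solving for $\sigma$ completes the proof. ∎

**Proof of Theorem 6.** Constants in this proof may depend on $d$ and $\alpha$. Integrals over unit spheres refer to normalized surface measure.

*Step 1: The distribution.* Let $\tau(y)=\tan y\,|\tan y|$. For $j\ge1$, let $s_j$ be the point of $[-j/10,j/10]$ closest to $\tau(\log j)$, with $s_j=0$ at a pole. Define the compact set
$$E=\Big\{\sum_{j\ge1}\epsilon_j2^{-j}(1,s_j):\epsilon_j\in\{0,1\}\Big\}\subset\mathbb R^2.$$
Let $(U,V)$ be the point of $E$ obtained from independent fair digits. Then $U$ is uniform on $[0,1]$ and $|V|\le1/5$. Independently, take a fair sign $\zeta$ and independent uniform variables $U_2,\dots,U_d$ on $[-\frac12,\frac12]$. Let $\mu$ be the law of
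$$(U-\tfrac12,\,U_2,\dots,U_d,\,\zeta V).$$
It is centered and has diagonal covariance. The first $d$ variances equal $1/12$ and the last is at most $1/25$. This proves the first assertion.

*Step 2: Average shadows.* Let $N_\delta(\theta)$ be the least number of closed intervals of length $\delta$ that cover $\theta\cdot E$. We claim that
$$\int_{\mathbb S^1}N_\delta(\theta)\,d\theta\le\frac C{\delta\log(1/\delta)},\qquad0<\delta\le\tfrac14. \tag{14}$$
Put $n=\lfloor\log_2(1/\delta)/233\rfloor$. Since $N_\delta(\theta)\le C/\delta$ for all $\theta$, we may assume $n\ge1$ and discard the directions with $|\theta_2|<1/n$. For the remaining directions, $t=-\theta_1/\theta_2$ satisfies $|t|\le n$. The function $\tau$ is $\pi$-periodic and onto, and $10e^\pi<232$. Hence there is $z\in[10n,232n]$ with $\tau(\log z)=t$. Set $J=\lfloor z\rfloor$.

We have $|\tau'|\le2(1+|\tau|)^{3/2}$. Thus $(1+|\tau|)^{-1/2}$, extended by zero at the poles, is $1$-Lipschitz. Its value at $\log z$ is at least $(2n)^{-1/2}$, so it stays above half of that value on $[\log z,\log z+1/(10\sqrt n)]$. On this interval, $|\tau'|\le16(1+|t|)^{3/2}$.

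For $i\ge1$ we have $0<\log(J+i)-\log z\le i/(10n)$. Also $|t|\le(J+i)/10$, so the truncation defining $s_{J+i}$ does not increase the distance to $t$. Consequently,
$$|s_{J+i}-t|\le2(1+|t|)^{3/2}\,i/n\qquad(1\le i\le\sqrt n).$$
For $i>\sqrt n$ we use $|s_{J+i}-t|\le25n+i$. Since $1+|t|\le\sqrt2/|\theta_2|$, we obtain
$$\Delta:=\sum_{i\ge1}2^{-i}|\theta_1+s_{J+i}\theta_2|=|\theta_2|\sum_{i\ge1}2^{-i}|s_{J+i}-t|\le\frac C{n\sqrt{|\theta_2|}}.$$
Fixing the first $J$ digits covers $\theta\cdot E$ by $2^J$ intervals of length $2^{-J}\Delta$. Therefore
$$N_\delta(\theta)\le2^J+\Delta/\delta\le(2^{-n}+\Delta)/\delta.$$
As $|\theta_2|^{-1/2}$ is integrable on the circle, (14) follows.

For $\omega\in\mathbb S^d$, let $k_\delta(\omega)$ be the least number of closed balls of radius $\delta$ that cover the projection of $\operatorname{supp}\mu$ onto $\omega^\perp$. Let $\theta$ be the unit vector in the plane of the coordinates $(x_1,x_D)$ obtained by normalizing $(-\omega_D,\omega_1)$. Then $\theta\in\omega^\perp$, and $\theta$ is uniform on the circle if $\omega$ is uniform. In these two coordinates, $\operatorname{supp}\mu$ lies in two congruent copies of $E$. We use (14) in direction $\theta$, and boundedness in the other $d-1$ directions of $\omega^\perp$, to get
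$$\int_{\mathbb S^d}k_\delta(\omega)\,d\omega\le\frac{C\delta^{-d}}{\log(1/\delta)}. \tag{15}$$

*Step 3: A single frequency.* For $R\ge16$, let $L_R=\int_{\mathbb S^d}e_{R\omega}\otimes e_{R\omega}\,d\omega$ on $L^2(\mu)$. With $p=\alpha/2$, we show that
$$\operatorname{Tr}L_R^p\le C\,(R^d/\log R)^{1-p}. \tag{16}$$
Let $\delta=R^{-1/2}$. Cover $\mathbb S^d$ by the caps
$$\big\{\delta\eta+\sqrt{1-\delta^2|\eta|^2}\,\omega:\ \eta\in\omega^\perp,\ |\eta|\le1\big\},\qquad\omega\in\mathcal C,$$
where $\#\mathcal C\le C\delta^{-d}$. Averaging over rotations of the cover and using (15), we can arrange that
$$\sum_{\omega\in\mathcal C}k_\delta(\omega)\le CR^d/\log R. \tag{17}$$

Fix $\omega\in\mathcal C$, identify $\omega^\perp$ with $\mathbb R^d$, and write $x=x'+x''\omega$. Let $\chi$ be a fixed smooth function that equals one for $|\eta|\le1$ and zero for $|\eta|\ge2$. Set
$$f_\eta(x)=\chi(\eta)\exp\Big(i\eta\cdot x'/\delta+iR\sqrt{1-\delta^2|\eta|^2}\,x''\Big),$$
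extended by zero for $|\eta|\ge2$. On $|\eta|\le2$, each derivative of
$$R\big(\sqrt{1-\delta^2|\eta|^2}-1\big)=-\frac{|\eta|^2}{1+\sqrt{1-\delta^2|\eta|^2}}$$
is bounded uniformly in $R$. Also, $x''$ is bounded on $\operatorname{supp}\mu$. Integration by parts shows that the Fourier coefficients of $\eta\mapsto f_\eta(x)$ on $[-\pi,\pi]^d$ satisfy
$$|c_{\omega,m}(x)|\le C_N(1+|m-x'/\delta|)^{-N},\qquad m\in\mathbb Z^d,\quad x\in\operatorname{supp}\mu,$$
for every $N$. Surface measure on a cap is at most $C\delta^d\,d\eta$. Parseval's identity therefore gives
$$L_R\le C\delta^d\sum_{\omega\in\mathcal C}\sum_mc_{\omega,m}\otimes c_{\omega,m}.$$

For $l\in\mathbb Z^d$, put $\mu_l=\mu\{x:x'/\delta\in l+[0,1)^d\}$. These numbers sum to one, and at most $Ck_\delta(\omega)$ of them are nonzero. Choosing $N$ with $2Np>d$, we obtain
$$\sum_m\|c_{\omega,m}\|^{2p}_{L^2(\mu)}\le C\sum_{m,l}(1+|m-l|)^{-2Np}\mu_l^p\le C\sum_l\mu_l^p\le Ck_\delta(\omega)^{1-p}.$$
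By (6) and Hölder's inequality,
$$\operatorname{Tr}L_R^p\le C\big(\delta^d\,\#\mathcal C\big)^p\Big(\sum_{\omega\in\mathcal C}k_\delta(\omega)\Big)^{1-p}.$$
Together with (17), this proves (16).

*Step 4: The kernel and the upper bound.* For $k\ge4$, let $n_k=2^{kd}/k$, so that $8/5\le n_{k+1}/n_k\le2^d$. Choose weights $w_k=c\,n_k^{1-1/\alpha}$ with sum one, and define $\phi\in\Phi_D$ by
$$\phi(|x|)=\sum_{k\ge4}w_k\int_{\mathbb S^d}e^{i2^k\omega\cdot x}\,d\omega.$$
If $\alpha<d/(d+2)$, then $\sum_kw_k4^k<\infty$, which gives $1-\phi(r)\le Cr^2$.

For $n_k\le n<n_{k+1}$, write $L_\mu=L'+L''$ with $L'=\sum_{4\le i\le k}w_iL_{2^i}$. By (6), (16) and $p=\alpha/2$,
$$\operatorname{Tr}(L')^p\le C\sum_{4\le i\le k}n_i^{1/2}\le Cn^{1/2},\qquad\operatorname{Tr}L''=\sum_{i>k}w_i\le Cn^{1-1/\alpha}.$$
The $n$-th eigenvalue of each of $L'$ and $L''$ is thus at most $Cn^{-1/\alpha}$. Weyl's inequality gives $\sigma_{2n-1}(\mu)\le Cn^{-1/\alpha}$. Enlarging $C$ proves the upper bound for all indices.

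*Step 5: The lower bound.* The projection onto $\mathbb R^d$ of the uniform distribution on $R\,\mathbb S^d$ has density $c_dR^{-d}(1-|\xi|^2/R^2)^{-1/2}\ge c_dR^{-d}$ on $|\xi|<R$. For $f\in L^2([-\frac12,\frac12]^d)$, extended by zero, it follows that
$$\langle L_{P_\#\mu}f,f\rangle\ge c\,w_k2^{-kd}\int_{|\xi|\le2^k}|\hat f(\xi)|^2\,d\xi\qquad(k\ge4).$$
Given $n$, put $m=\lceil n^{1/d}\rceil$ and let $k\ge4$ be minimal with $4^k\ge2\pi^2dm^2$. Let $f$ lie in the span of the $m^d$ functions
$$\prod_{j=1}^d\sin\big(\pi l_j(u_j+\tfrac12)\big),\qquad l\in\{1,\dots,m\}^d.$$
Then $f\in H^1(\mathbb R^d)$ and $\|\nabla f\|^2\le\pi^2dm^2\|f\|^2$. By Plancherel's theorem and Markov's inequality, at least half of $\int|\hat f|^2$ lies in $|\xi|\le2^k$. The min-max principle gives
$$\sigma_n(P_\#\mu)\ge c\,w_k2^{-kd}\ge c\,2^{-kd/\alpha}k^{1/\alpha-1}.$$
Since $2^{kd}$ is comparable to $n$, this is the claimed lower bound. ∎
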